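# Exact Error and Typical Convergence Rate of Iterative Hard Thresholding for Noisy Matrix Completion at Proportional Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative hard thresholding (IHT) is a standard method for fitting a low-rank matrix to partial observations. Vu, Chunikhina and Raich used random matrix theory to predict its local convergence rate on noiseless data. We determine what the method computes, and how fast, when the data are noisy and the rank is proportional to the dimensions. We assume Haar singular vectors, a bounded condition number, and independent sampling at any fixed rate above the degrees of freedom. The noise is Gaussian, with spectral norm below a small constant times the smallest nonzero singular value. Started near the truth, unit-step IHT converges linearly to a local least-squares fit. In the large-scale limit, this fit has the same spectral statistics and error as the truncated SVD of a fully observed matrix with a larger noise level, which solves one scalar equation. This gives the exact estimation, training and held-out errors. We also find the limiting spectrum of the linearized iteration. Its upper edge is the exact decay rate of a small random perturbation, when the dimensions grow before the number of iterations does. For worst-case perturbations we obtain only upper and lower bounds.

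## I. Introduction

Matrix completion asks for a low-rank matrix of which only some entries are seen. Let $M\in\mathbb R^{n_1\times n_2}$ have rank $r$, and let $\Omega$ be the set of observed positions. Such a matrix has $(n_1+n_2-r)r$ degrees of freedom. We write $\delta$ for this number as a fraction of all entries, and $p$ for the fraction observed. Recovery of a typical matrix requires $p\ge\delta$. In applications, the observed values come from a noisy version $Y$ of $M$.

The main algorithms are nuclear norm minimization [2], factorized methods, and iterative hard thresholding [3]. The simplest form of IHT fills in the missing entries from the current estimate and then takes a truncated SVD. It is called IHTSVD in [4] and is closely related to Hard-Impute [5].

Vu, Chunikhina and Raich [1] set out to describe the actual performance of IHTSVD rather than bound it. For noiseless data, they expressed the local rate as an extreme eigenvalue of a truncated Kronecker product. They found the limiting spectrum of this matrix when $r$ is proportional to the dimensions. Its edge gives their predicted rate
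$$\rho_\infty=1-\Big(\sqrt{p(1-\delta)}-\sqrt{\delta(1-p)}\Big)^2. \tag{1}$$

Noise changes the problem. The iterates now approach a point $\hat X\ne M$ that depends on $\Omega$. If the noise is a fixed fraction of the signal, then $\hat X$ lies far outside the region of convergence in [1], and linearization at $M$ does not give its error exactly. The rate depends on the tangent space and the curvature of the rank constraint at $\hat X$. Both are correlated with $\Omega$, so results on independent truncations do not apply.

This paper makes three contributions. They hold in the random model of Assumption 1, for every fixed $p>\delta$ and for noise below a constant level.

1. IHTSVD converges to $\hat X$ at a dimension-free linear rate from suitable local starts, including random starts of constant relative error (Theorem 1).
2. The fit $\hat X$ is asymptotically equivalent to the truncated SVD of complete data at an effective noise level $\omega_*$. One scalar equation determines $\omega_*$ and the exact errors (Theorem 2).
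3. The linearized iteration has an explicit limiting spectrum. Its edge $\rho_*$ is the typical rate, and $\rho_*-\rho_\infty$ is positive and at most quadratic in the noise level (Theorem 3).

As in [1], the analysis is local. We do not identify the largest admissible noise level, and we do not prove that the worst-case rate equals $\rho_*$.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Frobenius norm, the spectral norm and the largest absolute entry. Put $n=n_1$ and $N=n_1n_2$.

A linear map on $\mathbb R^{n_1\times n_2}$ is treated as an $N\times N$ matrix, with operator norm $\|\cdot\|$ and Hilbert–Schmidt norm $\|\cdot\|_{HS}$. Its indices are positions $e=(i,j)$, and $e$ also denotes the corresponding basis element. A *word* in some $n_1\times n_2$ matrices is a product whose factors are taken alternately from these matrices and from their transposes.

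Constants $c,C>0$ depend only on the parameters $\alpha,\beta,\kappa,p$ below and on any fixed word under discussion. An event is *overwhelming* if it fails with probability $O(n^{-A})$ for every $A$. We write $f=O_*(x)$ if $\|f\|_{L^q}=O(n^{t}x)$ for all fixed $q$ and $t>0$. A maximum of polynomially many such variables, with uniform constants, is again $O_*(x)$. Random limits are in probability.

### B. Background

**Assumption 1.** As $n\to\infty$, we have $n_2\le n_1$, $n_2/n_1\to\beta\in(0,1]$ and $r/n_2\to\alpha\in(0,1)$. Put $\delta=1-(1-\alpha)(1-\alpha\beta)$. The following objects are independent.

- The signal is $M=O_1M_0O_2^\top$, with $O_1,O_2$ independent Haar orthogonal matrices. The deterministic matrix $M_0$ has rank $r$. Its nonzero singular values lie in $[1,\kappa]$, and their empirical distribution converges.
- The matrix $G$ has i.i.d. $\mathcal N(0,1/n_1)$ entries. The data are $Y=M+\sigma G$, with $\sigma\ge0$ fixed.
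- Each position belongs to $\Omega$ independently with a fixed probability $p\in(\delta,1)$.

Since $\|G\|_2$ is of order one, $\sigma$ is a noise-to-signal ratio. In the notation of [1], $p=\rho_s$ and $\delta=1-(1-\rho_r)^2$.

Let $P_\Omega$ and $P_{\bar\Omega}$ be the coordinate projections onto the observed and unobserved positions. Let $P_r$ be the rank-$r$ truncated SVD. The least-squares problem is
$$\min_X\ \|P_\Omega(Y-X)\|_F^2\quad\text{subject to}\quad \operatorname{rank}X\le r, \tag{2}$$
and IHTSVD is the iteration
$$X^{(k+1)}=P_r\big(P_{\bar\Omega}X^{(k)}+P_\Omega Y\big). \tag{3}$$
Let $T$ be the tangent space to the rank-$r$ matrices at $M$, and let $P_T$ be the orthogonal projection onto it.

### C. Related Work

Global convergence of IHT without resampling was proved by Ding and Chen [6]. Recent work has brought convex and nonconvex noiseless completion to, or near, the order $nr\log n$ for incoherent matrices [7]–[9]. This exceeds the number of entries when $r$ is proportional to $n$.

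With noise, [10] and [11] bound the error up to constant or logarithmic factors. Exact first-order descriptions are given in [12] and [13], for small rank and high signal-to-noise ratio, where the estimator is asymptotically linear. Vu and Raich [14] express the local rate of projected gradient descent through the derivative of the projection at a given fixed point.

The idea that recovery behaves like denoising at a larger noise level comes from approximate message passing; see [15] for matrices. The form of our scalar equation is the one suggested by the state evolution of orthogonal and vector message passing [16], [17], which [18] develops for low-rank recovery. That state evolution concerns measurement operators invariant under all rotations of $\mathbb R^N$. We know of no earlier exact characterization of a solution of (2) under entry sampling at proportional rank and constant noise.

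Our proof follows the leave-one-out approach to high-dimensional regression [19], in a differential form. Controlling spectral norms of data-dependent iterates through a net is also the aim of [22], by a different method. Limiting spectra of independent truncations are studied in [20] and [21].

We use two known results.

**Proposition 1** (see [23]). *Let $Z$ have singular values $x_1\ge\dots\ge x_r>y_1\ge\dots\ge y_{n_2-r}$. Then $P_r$ is analytic near $Z$, and its derivative $J(Z)$ is symmetric. The eigenvalues of $J(Z)$ are $0$ with multiplicity $(n_1-r)(n_2-r)$, $1$ with multiplicity $r^2+r(n_1-n_2)$, and the numbers $x_i/(x_i\pm y_j)$. In particular, $J(M)=P_T$.*

**Proposition 2** (see [24]). *Consider a bounded number of independent matrices, each distributed as $G$ or Haar distributed on some $SO(m)$ with $m\ge cn$. Use the Frobenius metric. Then $\operatorname{Var}f\le (C/n)\,\mathbb E|\nabla f|^2$. If $f$ is $L$-Lipschitz, then $\Pr(|f-\mathbb Ef|>t)\le2e^{-cnt^2/L^2}$.*

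Section III constructs the fixed point. Section IV determines its error and the rate. The lemmas are proved in the Appendix.

## III. Local Convergence of IHTSVD with Noise

### A. Main Result

**Theorem 1.** *Under Assumption 1, there are constants $\sigma_0,\varepsilon,\lambda>0$ with the following property. Let $\sigma,\sigma'\in[0,\sigma_0]$, and let $G'$ be an independent copy of $G$. With overwhelming probability, (3) has a fixed point $\hat X$ that is a local minimizer of (2) and satisfies*
$$\|\hat X-M\|_2\le\varepsilon,\qquad \|P_\Omega(Y-\hat X)\|_2\le\varepsilon .$$
*Moreover, if $X^{(0)}$ is within Frobenius distance $\varepsilon/2$ of $\hat X$ or of $M+\sigma'G'$, then for all $k\ge0$,*
$$\|X^{(k+1)}-\hat X\|_F\le2(1-\lambda/4)^k\,\|X^{(0)}-\hat X\|_F. \tag{4}$$

The constant $\varepsilon$ can be taken as small as we wish, with $\sigma_0=c\varepsilon$. We decrease it finitely many times below.

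**Remark 1.** For $\sigma>0$, Theorem 2 shows that $\|\hat X-M\|_F$ is of order $\sqrt n$. The ball used in [1] has radius of order one. We therefore control the iterates in spectral norm.

### B. Proof of Theorem 1

Write $P_r(M+H)=M+P_TH+Q_M(H)$. We first bound the remainder in mixed norms.

**Lemma 1.** *Let $M,M'$ have rank $r$ and nonzero singular values in $[1,\kappa]$. If $\|H\|_2,\|H'\|_2\le\varepsilon\le1/8$, then*
$$\|Q_M(H)-Q_{M'}(H')\|_F\le C\varepsilon\|H-H'\|_F+C\varepsilon^2\|M-M'\|_F. \tag{5}$$
*For $J=J(M+H)$ and $J'=J(M+H')$,*
$$\|J-J'\|\le C\|H-H'\|_2,\qquad \|J-J'\|_{HS}\le C\sqrt n\,\|H-H'\|_F. \tag{6}$$

Next, sampling is stable on $T$.

**Lemma 2.** *There is a constant $\lambda>0$ such that, with overwhelming probability, $\|P_\Omega E\|_F^2\ge2\lambda\|E\|_F^2$ for all $E\in T$.*

For later use we allow weights. Let $D$ be diagonal with entries $d_e\in[0,1]$, put $\bar D=I-D$, and suppose that
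$$\langle E,DE\rangle\ge\lambda\|E\|_F^2\qquad(E\in T). \tag{7}$$
Let $\pi$ be the Frobenius projection onto $\{H:\|H\|_2\le\varepsilon\}$, and define
$$\Psi(H)=\sigma DG+\bar D\big(P_TH+Q_M(\pi H)\big). \tag{8}$$

**Lemma 3.** *Assume (7), with $\varepsilon$ small and $\sigma,\sigma'\le c\varepsilon$. Then $\Psi$ contracts the Frobenius norm by the factor $1-\lambda/4$. Let $H_\infty$ be its fixed point, and let $H_k$ be its iterates from $H_0=\sigma DG+\sigma'\bar DG'$. Suppose that $D$ is independent of $(M,G,G')$. Conditionally on $D$ and on the row and column spaces of $M$, with probability at least $1-(n+2)e^{-n}$,*
$$\|H_\infty\|_2\le\varepsilon/4\qquad\text{and}\qquad\sup_k\|H_k\|_2\le\varepsilon/2 .$$

Take $D=P_\Omega$. In the variable $H=\bar DX+DY-M$, iteration (3) coincides with $\Psi$ as long as $\|H\|_2\le\varepsilon$. Hence $\hat X=P_r(M+H_\infty)$ is a fixed point. Its residual $P_\Omega(Y-\hat X)=M+H_\infty-\hat X$ has spectral norm at most $\varepsilon/4$, by Weyl's inequality. It follows that $\|\hat X-M\|_2\le\varepsilon/2$.

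Moving the start by at most $\varepsilon/2$ in Frobenius norm moves every iterate of $\Psi$ by at most that amount. So $\pi$ is inactive for all the starts in the theorem. Contraction and (5) give (4).

Finally, by the Eckart–Young theorem, (3) never increases the objective of (2) on feasible points. Every feasible point near $\hat X$ is attracted to $\hat X$. Hence $\hat X$ is a local minimizer. ∎

## IV. IHTSVD for Large-Scale Noisy Matrix Completion

### A. Overview

The answer is expressed through a fully observed problem. Let $\mu_\omega$ be the limiting distribution of the $n_2$ singular values of $M+\omega G$. It exists and is characterized in [25]. For $\omega\le1/32$, it has mass $1-\alpha$ in $[0,2\omega]$ and mass $\alpha$ in $[1-2\omega,\kappa+2\omega]$. Write
$$\langle f(x,y)\rangle_\omega=\beta\int_{x>1/2}\int_{y<1/2}f(x,y)\,d\mu_\omega(y)\,d\mu_\omega(x),$$
and define
$$a(\omega)=\delta+2\Big\langle\frac{y^2}{x^2-y^2}\Big\rangle_\omega,\qquad b(\omega)=\int_{y<1/2}y^2\,d\mu_\omega(y). \tag{9}$$
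By Proposition 1, $a$ is the limit of $N^{-1}\operatorname{tr}J(M+\omega G)$. It measures the effective degrees of freedom of the truncated SVD, while $b$ is the energy that the truncation discards. The effective noise level will solve
$$(\omega^2-\sigma^2)\big(1-a(\omega)\big)^2=(1-p)\,b(\omega). \tag{10}$$

**Lemma 4.** *There is a constant $\omega_0\in(0,1/32]$ such that (10) has at most one root in $[\sigma,\omega_0]$. For $\omega\le\omega_0$, we have $a(\omega)=\delta+O(\omega^2)<p$,*
$$b(\omega)=\int_0^{\omega^2}\big(1-a(\sqrt t)\big)\,dt,$$
*and $n_2^{-1}\|P_r(M+\omega G)-M\|_F^2\to b(\omega)+(2a(\omega)-1)\omega^2$.*

**Theorem 2** (exact error). *Let Assumption 1 hold, let $\sigma\le\sigma_0$, and let $\hat X$ be the fixed point of Theorem 1. Then (10) has a unique root $\omega_*\in[\sigma,\omega_0]$. Put $a_*=a(\omega_*)$, $b_*=b(\omega_*)$ and*
$$\gamma_*=\frac{p-a_*}{1-a_*},\qquad \hat Z=\hat X+\frac1{\gamma_*}P_\Omega(Y-\hat X).$$

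1. *With overwhelming probability, $\hat X=P_r(\hat Z)$. For every square word $w$,*
$$n^{-1}\big(\operatorname{tr}w(M,\hat Z)-\mathbb E\operatorname{tr}w(M,M+\omega_*G)\big)\to0 .$$
2. *The estimation error satisfies*
$$n_2^{-1}\|\hat X-M\|_F^2\to b_*+(2a_*-1)\omega_*^2. \tag{11}$$
3. *With $v_*=p\,b_*/(1-a_*)^2$, the held-out and training errors satisfy*
$$\frac{n_1}{|\bar\Omega|}\|P_{\bar\Omega}(Y-\hat X)\|_F^2\to v_*,\qquad \frac{n_1}{|\Omega|}\|P_{\Omega}(Y-\hat X)\|_F^2\to\Big(1-\frac{a_*}p\Big)^2v_*. \tag{12}$$

**Remark 2.** Lemma 4 and (10) give $\omega_*^2=\sigma^2(1-\delta)/(p-\delta)+O(\sigma^4)$. The limit in (11) is therefore $\sigma^2\delta(1-\delta)/(p-\delta)+O(\sigma^4)$. Theorem 2 gives the full nonlinear dependence on $\sigma$, not only this leading term.

**Remark 3.** The quantities $a_*$ and $\gamma_*$ can be estimated from the data. Let $x_i$ and $s_j$ be the nonzero singular values of $\hat X$ and of $P_\Omega(Y-\hat X)$, and put
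$$\hat a(\gamma)=\delta+\frac2N\sum_{i,j}\frac{s_j^2}{\gamma^2x_i^2-s_j^2}.$$
Let $\gamma_1=(p-\delta)/(1-\delta)$. On $[\gamma_1/2,1]$, the map $\gamma\mapsto(p-\hat a(\gamma))/(1-\hat a(\gamma))$ equals $\gamma_1+O(\varepsilon^2)$ and has derivative $O(\varepsilon^2)$. It is thus a contraction. By part 1, it moves $\gamma_*$ by $o(1)$, so its fixed point $\hat\gamma$ converges to $\gamma_*$. Dividing the training error by $(1-\hat a(\hat\gamma)/p)^2$ then estimates the held-out error consistently. This is generalized cross-validation [28], with $a_*$ in place of the parameter count $\delta$.

We turn to the rate. Near $\hat X$, the error on the unobserved entries is multiplied at each step by
$$\mathcal A=P_{\bar\Omega}\,J\big(P_{\bar\Omega}\hat X+P_\Omega Y\big)\,P_{\bar\Omega},$$
viewed as an operator on $\mathbb R^{\bar\Omega}$. For $\sigma=0$, this is the matrix $I-H$ of [1].

Let $\eta$ be the probability measure whose Cauchy transform $g(u)=\int(u-x)^{-1}d\eta(x)$ is
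$$g(u)=\frac{1-\delta}u+\frac{\delta-2\alpha\beta(1-\alpha)}{u-1}+\sum_\pm\Big\langle\Big(u-\frac{x}{x\pm\gamma_*y}\Big)^{-1}\Big\rangle_{\omega_*}. \tag{13}$$
With $u_0=\max\operatorname{supp}\eta$, put
$$\zeta(u)=u-\frac p{g(u)},\qquad \rho_*=\min_{u>u_0}\zeta(u). \tag{14}$$
Let $\nu$ be the compression of $\eta$ by a free projection of trace $1-p$ [26, Lecture 14]. This probability measure is characterized by
$$(1-p)\int\frac{d\nu(x)}{\zeta(u)-x}=g(u)\qquad\text{for large }|u|. \tag{15}$$

**Theorem 3** (typical rate). *In the setting of Theorem 2, the following hold.*

1. *The empirical spectral distribution of $\mathcal A$ converges to $\nu$, and $\max\operatorname{supp}\nu=\rho_*$.*
2. *Let $X^{(0)}=\hat X+\Delta$, where $\Delta$ is independent of the data and uniform on a Frobenius sphere whose radius tends to zero. For each fixed $k$,*
$$\frac{\|P_{\bar\Omega}(X^{(k)}-\hat X)\|_F^2}{\|P_{\bar\Omega}\Delta\|_F^2}\to m_k=\int x^{2k}\,d\nu(x).$$
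*Moreover, $m_k^{1/2k}\to\rho_*$ as $k\to\infty$.*
3. *We have $\rho_\infty\le\rho_*\le\rho_\infty+C\sigma^2$, with equality on the left exactly when $\sigma=0$.*

**Remark 4.** The worst-case local rate is $\|\mathcal A\|$. Part 1, Lemma 2 and (6) give $\rho_*-o(1)\le\|\mathcal A\|\le1-\lambda/2$ with probability tending to one. We do not exclude $o(N)$ eigenvalues above $\rho_*$.

### B. Smoothed Masks and the Response Operator

We study how the fixed point responds to a change in one weight. The response will obey the equation
$$(1-p)\chi+\frac{p\chi}{1+\chi}=\int\frac{x\,d\eta(x)}{z-(1-\gamma)x},\qquad \gamma=\frac{p}{1+(1-p)\chi}. \tag{16}$$

**Lemma 5.** *Let $\eta$ be any probability measure on $[0,2]$ other than a point mass. Define $g,u_0,\zeta,\nu$ as above, and put $\chi^0(z)=\int x(z-x)^{-1}d\nu(x)$.*

1. *There is a constant $z_0$ with the following property. If $|z|=z_0$, $|\chi|\le2/(z_0-2)$, and the first equation in (16) holds up to an error $t$, then $|\chi-\chi^0(z)|\le C|t|$.*
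2. *The function $\zeta$ is convex on $(u_0,\infty)$. If it attains its minimum there, this minimum equals $\max\operatorname{supp}\nu$.*
3. *If $\eta$ has mass $\delta<p$ at $1$ and the rest at $0$, the minimum is attained and equals (1).*

To differentiate with respect to the mask, put $s=n^{-1/10}$. Let the weights $d_e$ be independent, equal to $1$ with probability $p$, uniform on $(0,1)$ with probability $s$, and $0$ otherwise. Couple them with $\Omega$ so that $d_e=1$ exactly on $\Omega$. We condition on $\det O_1$ and $\det O_2$, so that Proposition 2 applies to $\xi=(O_1,O_2,G)$.

Let $\mathcal U$ be the open set of pairs $(\xi,d)$ on which (7) holds strictly, $\|H_\infty\|_2<\varepsilon$ and $\|G\|_2<4$. On $\mathcal U$, define
$$S=M+H_\infty,\quad X=P_r(S),\quad F=Y-X,\quad R=DF=S-X,$$
$$J=J(S),\qquad \Gamma_z=(z-J\bar D)^{-1}J .$$
By (6), $\|J-P_T\|\le C\varepsilon$. Hence $\|J^{1/2}\bar DJ^{1/2}\|\le1-\lambda/2$. It follows that $0\preceq\Gamma_1\preceq(4/\lambda)I$, and that $\|\Gamma_z\|\le2/(z_0-2)$ when $|z|=z_0$.

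The implicit function theorem applies to $X=P_r(\bar DX+DY)$. Denoting differentials by dots, we obtain
$$\dot X=\Gamma_1(\dot DF+D\dot Y),\qquad \|\dot S\|_F\le C\big(\|\dot Y\|_F+\|F\|_\infty|\dot d|\big), \tag{17}$$
$$\dot\Gamma_z=-\Gamma_z\dot D\Gamma_z+z^{-1}(I+\Gamma_z\bar D)\,\dot J\,(I+\bar D\Gamma_z). \tag{18}$$

*Localization.* By Lemmas 2 and 3, the three inequalities defining $\mathcal U$ hold with constant margins on an overwhelming event. This remains true conditionally on $d_e=t$, uniformly in $t\in[0,1]$. Indeed, the other weights dominate the indicator of $\Omega\setminus\{e\}$, and this set has the law of $\Omega$ conditioned on an event of probability $1-p$.

Let $\theta$ be a product of Lipschitz cutoffs of the three quantities, supported in $\mathcal U$ and equal to one near that overwhelming event. All random variables below are multiplied by $\theta$ and extended by zero. They and their gradients are polynomially bounded on $\mathcal U$. Terms involving $1-\theta$ or $\nabla\theta$ are therefore $O_*(n^{-A})$ for every $A$, and we omit $\theta$ from the notation.

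Call an operator $K=K(M,G,S)$ *regular* if it has two properties.

- On $\mathcal U$, $\|K\|\le C$ and $\|\dot K\|\le C(\|\dot M\|_F+\|\dot G\|_F+\|\dot S\|_F)$.
- Applying signed row and column permutations to its arguments conjugates $K$ by the same permutations.

For example, $J$ is regular. Write $\approx$ for equality up to $O_*(n^{-1/10})$.

**Lemma 6.** *Let $z=1$ or $|z|=z_0$. Put $\Gamma=\Gamma_z$ and $\chi=\mathbb E[\Gamma_{ee}\mid d_e=0]$, and define $\gamma$ by (16). The first two statements below hold conditionally on $d_e=t$, uniformly in $t$, $e$ and $z$.*

1. *All entries of $F$, and of any fixed word of odd length in $M,G,X,R$ that begins with an untransposed factor, are $O_*(n^{-1/2})$.*
2. *If $K$ is regular and $\bar K=N^{-1}\mathbb E\operatorname{tr}K$, then*
$$K_{ee}\approx\bar K,\qquad \Gamma_{ee}\approx\frac{\chi}{1+\chi t},\qquad \big(K(D-\gamma)\Gamma\big)_{ee}\approx\bar K\,\frac{\chi(t-\gamma)}{1+\chi t}. \tag{19}$$
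3. *Equation (16) holds up to $O_*(n^{-1/10})$, with $\eta$ replaced by the expected spectral distribution of $J$.*

*For $|z|=z_0$, parts 2 and 3 also hold with $S=M$ and $J=P_T$. That version needs no localization and does not use Lemmas 2 and 3.*

### C. Proof of Theorem 2

We work with the smoothed mask until the last step. Take $z=1$ in Lemma 6. Then $0\le\chi\le4/\lambda$, so $\gamma\ge\gamma_0=p/(1+4/\lambda)$. Put
$$Z=X+R/\gamma,\qquad W=Z-Y.$$
The row and column spaces of $R$ are orthogonal to those of $X$, and $\|R\|_2\le\varepsilon$. For small $\varepsilon$, therefore, $X=P_r(Z)$ and $\|W\|_2\le C\varepsilon$. We show that $W$ behaves like an independent Gaussian matrix.

*Step 1: a leave-one-out residual.* Define
$$V_e=(1+\chi d_e)F_e,\qquad h(t)=\frac{t/\gamma-1}{1+\chi t}.$$
Then $W_e=h(d_e)V_e$. The definition of $\gamma$ gives $h(0)=-1$ and $h(1)=(1-p)/p$, so $\mathbb Eh(d_e)=O(s)$.

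Let $\partial_e$ be the derivative in $d_e$. By (17) and Lemma 6,
$$\partial_eV_e=F_e\big(\chi-(1+\chi d_e)\Gamma_{ee}\big)=O_*(n^{-3/5}). \tag{20}$$
Hence $\mathbb E[V_e^2\mid d_e=t]$ is constant in $t$ up to $o(1/n)$. Put $v=n_2^{-1}\mathbb E\|V\|_F^2$ and $\tau^2=n_2^{-1}\mathbb E\|W\|_F^2$. Up to $o(1)$,
$$\tau^2=\frac{1-p}{p}\,v,\qquad \frac{\mathbb E\|R\|_F^2}{n_2}=\frac{pv}{(1+\chi)^2},\qquad \frac{\mathbb E\|F\|_F^2-\mathbb E\|R\|_F^2}{n_2}=(1-p)v. \tag{21}$$

*Step 2: integration by parts.* Let $\Phi$ be a word of odd length in $M,G,W$ that begins with an untransposed factor. Let $K$ be its derivative with respect to $W$, which is regular. By (17),
$$\partial_eW=\frac{F_e}{\gamma}\big(e-(D-\gamma)\Gamma e\big).$$
Applying $K$ and using (19), we get
$$\partial_e\Phi_e=\bar KF_e\,\frac{1/\gamma+\chi}{1+\chi d_e}+O_*(n^{-3/5})=\bar KV_eh'(d_e)+O_*(n^{-3/5}).$$

Let $f=V_e\big(\Phi_e-\bar KV_eh(d_e)\big)$. The last display and (20) give $f=O_*(n^{-1})$ and $\partial_ef=O_*(n^{-11/10})$, conditionally on every value of $d_e$. Since $\mathbb Eh(d_e)=O(s)$, it follows that $\mathbb E[h(d_e)f]=o(1/n)$. But $h(d_e)f=W_e\Phi_e-\bar KW_e^2$. Summing over $e$ gives
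$$\mathbb E\langle W,\Phi\rangle=\frac{\tau^2}{n_1}\,\mathbb E\operatorname{tr}K+o(n). \tag{22}$$
An independent Gaussian matrix $\tau G'$ satisfies the same identity with no error term.

*Step 3: moments.* The trace of any square word containing $W$ can be written as $\langle W,\Phi\rangle$. The operator $K$ is a sum of maps of two kinds.

- A map $\Delta\mapsto A\Delta B$ has trace $\operatorname{tr}A\operatorname{tr}B$. Here $A$ and $B$ are words with fewer factors $W$, possibly empty.
- A map $\Delta\mapsto A\Delta^\top B$ has trace $\operatorname{tr}(A^\top B)=O(n)$, which is negligible in (22).

Normalized traces of words in $M,G,X,R$ have vanishing variance, by (17) and the Poincaré inequality (23) in the Appendix. The same is true in the Gaussian model. Induction on the number of factors $W$ now shows that $(M,G,W)$ and $(M,G,\tau G')$ have the same normalized traces, up to $o(1)$.

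Pass to a subsequence along which $\tau$, $\chi$ and $v$ converge, and use the same letters for the limits. Put $\omega^2=\sigma^2+\tau^2$. Then $\omega\le C\varepsilon\le\omega_0$. The pair $(M,Z)$ has the limiting moments of $(M,M+\omega G)$. In particular, the singular value distribution of $Z$ converges to $\mu_\omega$.

*Step 4: the scalar equation.* Let $x_i$ and $y_j$ be the large and small singular values of $Z$. Those of $S$ are $x_i$ and $\gamma y_j$. The function $t\mapsto\gamma t/(1-(1-\gamma)t)$ fixes $0$ and $1$, and it sends $x_i/(x_i\pm\gamma y_j)$ to $x_i/(x_i\pm y_j)$.

Multiply (16) by $\gamma$ and use Proposition 1. In the limit, this gives $p\chi/(1+\chi)=a$, where $a=a(\omega)$. Consequently,
$$1+\chi=\frac p{p-a},\qquad\gamma=\frac{p-a}{1-a}.$$
Also $n_2^{-1}\|R\|_F^2\to\gamma^2b(\omega)$. The second identity in (21) now gives $v=p\,b(\omega)/(1-a)^2$, and the first gives (10).

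Thus a root exists. It is unique by Lemma 4, so the whole sequence converges, with $\omega=\omega_*$, $\gamma=\gamma_*$ and $v=v_*$.

*Step 5: return to $\Omega$.* Evaluate the maps (8) for $D$ and for $P_\Omega$ at the fixed point for $D$. They differ by $(D-P_\Omega)F$. By contraction, their fixed points differ in Frobenius norm by at most
$$\frac4\lambda\|(D-P_\Omega)F\|_F\le C\sqrt{sN}\,\|F\|_\infty=o(\sqrt n)$$
with overwhelming probability. All spectral norms are bounded, so normalized traces of words change by $o(1)$. This proves part 1.

On matrices whose singular values are separated as above, $P_r$ is uniformly approximable in spectral norm by odd polynomials. Part 1 and Lemma 4 therefore give (11). Finally, (12) follows from (21), since $\|P_{\bar\Omega}F\|_F^2=\|F\|_F^2-\|R\|_F^2$ when $D=P_\Omega$. ∎

### D. Proof of Theorem 3

By Step 4 and Proposition 1, the spectral distribution of $J$ converges to the measure $\eta$ in (13). For the smoothed mask and $|z|=z_0$, Lemmas 5 and 6 give
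$$\frac1N\sum_{k\ge1}z^{-k}\operatorname{tr}(\bar DJ)^k=\frac1N\sum_e(1-d_e)(\Gamma_z)_{ee}\longrightarrow(1-p)\chi^0(z)$$
in $L^1$, uniformly in $z$. Cauchy's formula yields
$$N^{-1}\operatorname{tr}(\bar DJ)^k\to(1-p)\int x^k\,d\nu(x)\qquad(k\ge1).$$
By Step 5 and (6), returning to $\Omega$ changes both $D$ and $J$ by $o(\sqrt N)$ in Hilbert–Schmidt norm. The limits are unchanged. Since $|\bar\Omega|/N\to1-p$, the spectral distribution of $\mathcal A$ converges to $\nu$.

Let $g_0$ and $\zeta_0$ be the functions for $\sigma=0$, and let $u_1>1$ minimize $\zeta_0$. The measure $\eta$ arises from its noiseless version by moving mass from $1$ to pairs $1/(1\pm t)$, in equal parts, with $0\le t\le C\omega_*$. For small noise, $\zeta$ is uniformly close to $\zeta_0$ near $u_1$. By convexity, it attains its minimum near $u_1$. Lemma 5 completes part 1.

The function $w\mapsto(u-1/w)^{-1}$ is strictly convex for $w>1/u$. Hence $g\ge g_0$ on $(u_0,\infty)$. The inequality is strict when $\sigma>0$, because then $b_*>0$. The first-order terms in $t$ cancel, so $g(u_1)-g_0(u_1)\le C\omega_*^2\le C\sigma^2$. These two facts prove part 3.

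Finally, (6) gives, for fixed $k$,
$$P_{\bar\Omega}(X^{(k)}-\hat X)=\mathcal A^kP_{\bar\Omega}\Delta+O_k(\|\Delta\|_F^2).$$
A bounded quadratic form of a uniform unit vector in $\mathbb R^{\bar\Omega}$ concentrates at its normalized trace. This gives the limit $m_k$. Since $\nu$ is supported in $[0,\infty)$, we have $m_k^{1/2k}\to\max\operatorname{supp}\nu=\rho_*$. ∎

## V. Conclusions and Future Work

In the random orthogonal model at proportional rank, with Gaussian noise below a constant level, locally initialized IHTSVD reduces completion to denoising. The missing entries raise the noise level from $\sigma$ to the root of (10). That number determines the estimation error, the gap between training and held-out error, and the typical convergence rate. The results hold at every fixed sampling rate above the degrees of freedom.

Three questions are left open here. The first is whether $\|\mathcal A\|\to\rho_*$. The second is how far in $\sigma$ the description by (10) remains valid. The third is when IHTSVD reaches the same fixed point from the zero-filled noisy data.

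## Appendix: Proofs of the Lemmas

Lemma 2 is proved last. It uses only Lemma 5 and the version of Lemma 6 with $J=P_T$, so the argument is not circular.

### A. Proof of Lemma 1

Replace each matrix $Z$ by its symmetric dilation $\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$. Let $\mathcal C$ be the boundary of the $1/2$-neighborhood of $[-\kappa,-1]\cup[1,\kappa]$ in the complex plane. On $\mathcal C$, the resolvent $\mathcal R=(z-M)^{-1}$ has norm at most $2$. Therefore
$$P_r(M+H)=\frac1{2\pi i}\oint_{\mathcal C}z(z-M-H)^{-1}dz=\sum_{k\ge0}\frac1{2\pi i}\oint_{\mathcal C}z\,\mathcal R(H\mathcal R)^k\,dz .$$
The terms with $k\ge2$ sum to $Q_M(H)$.

The same contour works for $M'$, and $\|\mathcal R-\mathcal R'\|_F\le4\|M-M'\|_F$. Telescope each product, measuring the changed factor in Frobenius norm and the others in spectral norm. Summing over $k\ge2$ gives (5).

The derivative $J(M+H)$ is the same contour integral of the maps
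$$\Delta\mapsto z(z-M-H)^{-1}\Delta(z-M-H)^{-1}.$$
The map $\Delta\mapsto A\Delta B$ has operator norm $\|A\|_2\|B\|_2$ and Hilbert–Schmidt norm $\|A\|_F\|B\|_F$. The resolvent identity now gives (6). ∎

### B. Proof of Lemma 3

By (7), $\|\bar DP_T\|^2\le\|P_T\bar DP_T\|\le1-\lambda$. The projection $\pi$ is $1$-Lipschitz. By (5), the Lipschitz constant of $\Psi$ is at most $1-\lambda/2+C\varepsilon\le1-\lambda/4$.

Given its row and column spaces, $M$ has the form $U_rO\Sigma O'^\top V_r^\top$, where $O,O'$ are independent and Haar distributed on $O(r)$. The space $T$ does not depend on $O,O'$. These rotations therefore enter (8) only through $Q_M$.

By (5) and contraction, every $H_k$, including $H_\infty$, is $L$-Lipschitz in $(O,O',G,G')$, with
$$L=C(\sigma+\sigma'+\varepsilon^2).$$
It changes sign under $(O,G,G')\mapsto(-O,-G,-G')$, since $P_r$ and $\pi$ are odd. Hence it has mean zero.

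Fix unit vectors $x,y$. Multiplying $O$ or $O'$ by a reflection changes its determinant and moves it by Frobenius distance $2$. So the conditional means of $x^\top H_ky$, given the two determinants, are at most $4L$ in absolute value. Proposition 2 gives
$$\Pr\big(|x^\top H_ky|>(4+t)L\big)\le2e^{-cnt^2}.$$

Take a union bound over two $1/4$-nets, each of size at most $9^n$. This shows that $\|H_k\|_2\le CL$ with probability at least $1-e^{-n}$. For small $\varepsilon$ and $\sigma,\sigma'\le c\varepsilon$, we have $CL\le\varepsilon/4$.

Apply this to $k=0,\dots,n$ and to $k=\infty$. For $k>n$, contraction gives
$$\|H_k-H_\infty\|_F\le(1-\lambda/4)^n\sqrt n\,\varepsilon\le\varepsilon/4 .\qquad∎$$

### C. Proof of Lemma 4

Choose a smooth function $\varphi$ with $\varphi(x)=x$ on $[0,1/16]$ and $\varphi=0$ on $[1/4,\infty)$. Put $f(Z)=\operatorname{tr}\varphi(Z^\top Z)$. If $Z=M+\omega G$ and $\|G\|_2\le3$, then
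$$f=\|Z-P_rZ\|_F^2,\qquad\nabla f=2(Z-P_rZ),\qquad \operatorname{div}\nabla f=2\big(N-\operatorname{tr}J(Z)\big).$$
The exceptional event is exponentially rare, and the derivatives of $f$ are polynomially bounded.

The heat equation reads
$$\frac{d}{dt}\,\mathbb Ef(M+\sqrt t\,G)=\frac1{2n_1}\,\mathbb E\operatorname{div}\nabla f .$$
Integrating in $t$ and passing to the limit gives the formula for $b$. Gaussian integration by parts gives
$$n_2^{-1}\,\mathbb E\big\|\omega G-\tfrac12\nabla f\big\|_F^2\to\omega^2-2\omega^2(1-a)+b.$$
This is the stated error, and Proposition 2 gives convergence in probability.

By (9), $a=\delta+O(\omega^2)$. By Weyl's inequality, $a$ is Lipschitz in $\omega$. With $t=\omega^2$, it follows that $|t\,da/dt|\le C\omega$ almost everywhere. The derivative in $t$ of the left side of (10) minus the right side is
$$(1-a)\Big(p-a-2(t-\sigma^2)\frac{da}{dt}\Big).$$
This is positive almost everywhere on $[\sigma^2,\omega_0^2]$ when $\omega_0$ is small. So there is at most one root. ∎

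### D. Proof of Lemma 5

For large $|u|$, put $z=\zeta(u)$. By (15),
$$(1-p)(1+\chi^0)=zg(u),\qquad 1+(1-p)\chi^0=ug(u).$$
Thus $1-\gamma=z/u$, and both sides of (16) equal $(u/z)(ug(u)-1)$. By analytic continuation, $\chi^0$ solves (16) for all $|z|\ge z_0$, if $z_0$ is large.

Equation (16) can be written as
$$\chi=\frac{1+\chi}{1+(1-p)\chi}\int\frac{x\,d\eta(x)}{z-(1-\gamma)x}.$$
For $|\chi|\le1/2$, the right side is analytic in $\chi$ and is $O(1/z_0)$. By Cauchy's estimate, it is $1/2$-Lipschitz on $|\chi|\le1/4$ when $z_0$ is large. This proves part 1.

The Cauchy–Schwarz inequality gives $gg''>2(g')^2$ on $(u_0,\infty)$. So $1/g$ is strictly concave and $\zeta$ is strictly convex. Let $u_*$ be the minimizer. Then $\zeta'>0$ on $(u_*,\infty)$, and (15) continues the Cauchy transform of $\nu$ analytically along $(\zeta(u_*),\infty)$.

By Pringsheim's theorem, the top of the support of $\nu$ is a singular point of this transform. It is therefore at most $\zeta(u_*)$. Since $\zeta'(u_*)=0$ and $g'(u_*)\ne0$, differentiating (15) shows that the derivative of the transform blows up at $\zeta(u_*)$. This proves part 2.

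For part 3, put $y=u-1+\delta$. Then
$$\zeta=1-\delta-p+2p\delta+(1-p)y+\frac{p\delta(1-\delta)}y .$$
The minimizer is $y=\sqrt{p\delta(1-\delta)/(1-p)}$. It exceeds $\delta$ because $p>\delta$, so it corresponds to some $u>1$. Substitution gives (1). ∎

### E. Proof of Lemma 6

*A Poincaré inequality.* The law of one weight dominates $s$ times Lebesgue measure on $[0,1]$. A function of that weight therefore satisfies
$$\operatorname{Var}f\le\Big(\int_0^1|f'|\Big)^2\le s^{-1}\,\mathbb E(f')^2 .$$
Tensorize this with Proposition 2. Applying the result to powers of the positive and negative parts of $f$ minus its median gives the usual moment form
$$\|f-\mathbb Ef\|_{L^q}\le C_q\,n^{-1/2}\big\||\nabla_\xi f|\big\|_{L^q}+C_q\,s^{-1/2}\big\||\nabla_df|\big\|_{L^q}. \tag{23}$$
It also holds conditionally on some or all of the weights, with those variables left out of the gradient.

*Chains.* A *chain* is a product of boundedly many factors, each equal to $D$, $\Gamma$ or a regular operator. By (17) and (18), every chain $A$ satisfies
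$$\dot A=\sum\pm A'\dot DA''+\dot A^\circ,\qquad \|\dot A^\circ\|\le C\big(|\dot\xi|+\|F\|_\infty|\dot d|\big). \tag{24}$$
In the sum, one factor $D$ is replaced by $\dot D$, or one factor $\Gamma$ is replaced by $-\Gamma\dot D\Gamma$. Thus $A'$ and $A''$ are again chains, possibly empty. In the version with $S=M$, the term $\|F\|_\infty|\dot d|$ is absent, and the rest of the proof is the same.

*Entries.* Fix $d$. Changing the signs of an even number of rows, or of columns, preserves the law of $\xi$ and the cutoff $\theta$. A suitable such change negates any given entry of $F$, or of a word as in part 1. Another negates any given off-diagonal entry $A_{ee'}$ of a chain.

These entries therefore have conditional mean zero. Their gradients in $\xi$ are bounded, so (23) shows that they are $O_*(n^{-1/2})$. This proves part 1.

*Diagonals.* By (24), the gradient of $A_{ee}$ in the weights other than $d_e$ has norm at most
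$$C\sum\max_{e'\ne e}|A'_{ee'}|\;\|A''\|+C\|F\|_\infty=O_*(n^{-1/2}).$$
Put $\phi_A(t)=\mathbb E[A_{ee}\mid d_e=t]$. This function does not depend on $e$, by invariance under even permutations of the rows and columns. Inequality (23) gives
$$A_{ee}=\phi_A(d_e)+O_*\big((sn)^{-1/2}\big).$$
Differentiating in $d_e$ and using (24) once more, we obtain
$$\phi_A'\approx\sum\pm\,\phi_{A'}\phi_{A''}, \tag{25}$$
uniformly on $[0,1]$.

*Solving (25).* For a regular operator $K$, we get $\phi_K'\approx0$. Hence $K_{ee}\approx\bar K$.

Next, $\phi_\Gamma'\approx-\phi_\Gamma^2$ and $\phi_\Gamma(0)=\chi$. The quantity $1+\chi t$ is bounded away from zero, because $\chi\ge0$ when $z=1$ and $|\chi|$ is small when $|z|=z_0$. Grönwall's inequality gives $\phi_\Gamma(t)\approx\chi/(1+\chi t)$.

Similarly, $\phi_{\Gamma K}'\approx-\phi_\Gamma\phi_{\Gamma K}$, so $\phi_{\Gamma K}(t)\approx\phi_{\Gamma K}(0)/(1+\chi t)$. The definition of $\gamma$ gives $\mathbb E[(d_e-\gamma)/(1+\chi d_e)]=O(s)$. By cyclicity of the trace,
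$$\frac1N\,\mathbb E\operatorname{tr}\big(K(D-\gamma)\Gamma\big)=\mathbb E\big[(d_e-\gamma)\,\phi_{\Gamma K}(d_e)\big]\approx0. \tag{26}$$

Now take $A=K(D-\gamma)\Gamma$, a linear combination of chains. Then (25) reads $\phi_A'\approx(\bar K-\phi_A)\phi_\Gamma$. Its solutions are
$$\phi_A(t)\approx\frac{\phi_A(0)+\bar K\chi t}{1+\chi t}.$$
By (26), $\mathbb E\phi_A(d_e)\approx0$. This forces $\phi_A(0)\approx-\bar K\chi\gamma$ and proves part 2.

*The trace equation.* Put $L=(z-(1-\gamma)J)^{-1}J$. This operator is regular. That is clear for $|z|=z_0$, and for $z=1$ it follows from
$$(1-\gamma)\|J\|\le(1-\gamma_0)(1+C\varepsilon)\le1-\gamma_0/2 .$$
The definition of $\Gamma$ gives $\Gamma=L-L(D-\gamma)\Gamma$. By (26) with $K=L$, we have $N^{-1}\mathbb E\operatorname{tr}\Gamma\approx N^{-1}\mathbb E\operatorname{tr}L$. Evaluating the left side by (19) proves part 3. ∎

### F. Proof of Lemma 2

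Put $p'=(p+\delta)/2$ and $p''=(p-\delta)/4$. Let $D$ be a smoothed mask with $p'$ in place of $p$. Let $\Omega''$ be an independent Bernoulli set of density $p''$. Since $p'+s+p''\le p$ for large $n$, we can couple these so that $\Omega$ contains both $\Omega''$ and the support of $D$.

Put $B=P_T\bar DP_T$. Use the version of Lemma 6 with $J=P_T$, for which $\Gamma_z=\sum_{k\ge0}z^{-k-1}B^kP_T$. Apply Lemma 5 with $p'$ in place of $p$ and with $\dim T/N$ in place of $\delta$. The resulting measure $\nu$ is supported in $[0,1-4\lambda']$ for some constant $\lambda'>0$. For $|z|=z_0$,
$$(\Gamma_z)_{ee}\approx\frac{\chi^0(z)}{1+d_e\chi^0(z)} .$$
With overwhelming probability, the integral of the absolute error over this circle is at most $n^{-1/11}$, simultaneously for all $e$.

For $|z|\ge1-3\lambda'$, we have $|\chi^0|\le C$ and $\operatorname{Re}\chi^0\ge-1/2$. The second bound holds because $\operatorname{Re}\frac w{1-w}\ge-\frac12$ for $|w|<1$. So the right side of the last display is analytic and bounded in this region. Cauchy's formula gives, for all $e$ and all $k\ge1$,
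$$(B^k)_{ee}\le C(1-3\lambda')^k+z_0^k\,n^{-1/11}.$$

Let $\Pi$ be the spectral projection of $B$ onto the eigenvalues above $1-2\lambda'$. Then $\Pi\preceq(1-2\lambda')^{-k}B^k$. Taking $k$ to be a small constant multiple of $\log n$ yields $\max_e\Pi_{ee}\le n^{-c}$.

The set $\Omega''$ is independent of $\Pi$. The operator $\Pi P_{\Omega''}\Pi$ is a sum of independent positive semidefinite terms of norm at most $n^{-c}$, and its mean is $p''\Pi$. The matrix Chernoff inequality [27] gives
$$\Pi P_{\Omega''}\Pi\succeq(p''/2)\,\Pi$$
with probability at least $1-N\exp(-p''n^c/8)$.

For $E\in T$, write $E=\Pi E+E'$. Then
$$\|P_\Omega E\|_F^2\ge\langle E,DE\rangle\ge2\lambda'\|E'\|_F^2,$$
$$\|P_\Omega E\|_F\ge\|P_{\Omega''}E\|_F\ge\sqrt{p''/2}\,\|\Pi E\|_F-\|E'\|_F .$$
Together these give $\|E\|_F\le C\|P_\Omega E\|_F$. ∎
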